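# Real-time Preference Optimization: Minimax Rates for Quadratic Utilities under Plant Transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Jones steer an exponentially stable plant using only a user's noisy comparisons of consecutive time steps, with an error bound that does not vanish. We determine how accurate any controller with this feedback can be when the inputs are bounded and the steady-state utility is a strongly convex quadratic. The worst case is over all continuous plants, of any state dimension, that satisfy their Lyapunov conditions with decay factor $\rho$. For a Bradley–Terry user, the minimax mean squared error after $T$ steps is $T^{-1}\exp((c_\rho+o(1))\sqrt{\ln T})$, with an explicit $c_\rho$. For $\rho^2\le 1/2$ it is $c_\rho=\pi/\sqrt{6\ln(1/\rho)}$, a constant that comes from counting integer partitions. Every non-logistic analytic link of the kind they allow incurs a polynomial loss, provided the transient gain is large enough relative to the curvature. A Thurstone–Mosteller user then has minimax error $T^{-4/5}$ up to logarithmic factors. Without transients, all these links permit error $1/T$ up to logarithmic factors.

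## I. Introduction

An occupant of a building can easily say whether the room feels better than it did a moment ago. A controller that learns from such answers wants the best steady state, but the occupant reports on transient states. Online feedback optimization [2], [3] handles transients when outputs or costs are measured, and recent direct-search methods treat them as oracle errors [4]. Wang, Xu and Jones [1] introduced the version with binary comparisons between consecutive steps. They bound the limiting mean squared error of their controller by $\mathcal O(\mu,\delta)$, where $\mu$ measures the slowness of the plant and $\delta$ is the exploration amplitude. They also note that their analysis extends from the Bradley–Terry link to other links.

The static problem is well studied [5]–[7]. For smooth strongly convex costs the optimal error is of order $T^{-1/2}$, up to logarithms [7]. For quadratics with noisy values it is of order $1/T$ [8]. More recently, Chayti, El Bakkali and Saadi [9] estimated a utility gap without bias by repeating one comparison, for both the logistic and the probit link. Chen, Scheinberg and Xiong [10] proved matching bounds for gradient estimation in a framework containing both links. None of these rates separates the two user models.

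With a plant in the loop, a comparison need not be repeatable. A change of input produces a chain of intermediate utilities, each compared once with its predecessor, and stability does not force the next chain to be the same. The utility differences telescope, but the mean answers do not, because the link is nonlinear. The closest work we know concerns nuisance parameters in binary choice. The logistic link can eliminate them, as in Luce's product rule [11], Rasch's conditioning [12] and functional differencing [13]. Chamberlain [14] showed that this link is special in two-period panels, and [15] treats longer panels. Aiyer and Shao [16] use moment matching to show that heterogeneous users require repeated comparisons. We borrow both the elimination idea and moment matching.

We find the minimax error for quadratic steady-state utilities, the kind used in the first example of [1]. Static plants permit a nearly parametric rate for these utilities, so any further loss is caused by transients. For the Bradley–Terry link the loss is $\exp((c_\rho+o(1))\sqrt{\ln T})$, with the same constant in the upper and lower bounds (Theorem 1). For other analytic links we find the exact polynomial exponent, with a condition on the transient gain in the lower bound (Theorem 2). The lower bounds cover all adaptive, randomized controllers that observe only the comparisons. They use nonlinear plants whose state dimension grows with $T$, and we make no such claim for linear plants.

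## II. Problem Formulation and Preliminaries

### A. Notation

The closed unit ball of $\mathbb R^{n_u}$ is $\mathbb B$, and $u^{(1)}$ is the first coordinate of $u$. For numbers $b_k$ and an index set $S$, we write $b_S=\prod_{k\in S}b_k$. Positive constants $c,C$ and the symbols $O(\cdot),o(\cdot)$ depend only on $n_u$, the link and the constants in the assumptions. The horizon $T$ is always sufficiently large.

### B. Problem Formulation

The plant is
$$x_{k+1}=f(x_k,u_k),\qquad u_k\in\mathbb B,\quad k=1,\dots,T,$$
where $f$ is continuous and the state dimension is finite but arbitrary. We set $u_k=0$ for $k\le0$.

**Assumption 1.** The steady-state map $h$ is $L_h$-Lipschitz, $\|x_1-h(0)\|\le1$, and some function $V$ satisfies
$$\alpha_1\|x-h(u)\|^2\le V(x,u)\le\alpha_2\|x-h(u)\|^2,$$
$$V(f(x,u),u)-V(x,u)\le-\alpha_3\|x-h(u)\|^2 .$$
Here $L_h>0$, $0<\alpha_1\le\alpha_2$ and $0<\alpha_3<\alpha_2$.

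These are the Lyapunov conditions of [1]. Put
$$\rho=\sqrt{1-\alpha_3/\alpha_2},\qquad \lambda=\ln(1/\rho).$$
The parameter of [1] is $\mu=2(\alpha_2/\alpha_1)\rho^2$, so the regime $\mu<1$ used there implies $\rho^2<1/2$.

**Assumption 2.** The utility $\Phi(x,u)$, which is to be minimized, is $L_x$-Lipschitz in $x$. Its steady-state value is
$$\tilde\Phi(u)=\Phi(h(u),u)=\tfrac12(u-u^*)^\top H(u-u^*)+\text{const},$$
where $mI\preceq H\preceq L_1I$ and $\|u^*\|\le1/2$. Here $L_x>0$ and $0<m\le L_1$.

We bound the inputs because [1] requires $\tilde\Phi$ to be both Lipschitz and strongly convex, which is possible only on a bounded set.

### C. User model

The user experiences $y_k=\Phi(x_{k+1},u_k)$ and answers $b_k\in\{-1,1\}$.

**Assumption 3.** Given the past and $u_k$, the probability of $b_k=1$ is $\sigma(y_{k-1}-y_k)$. The link $\sigma$ is real analytic, increasing, and convex on $(-\infty,0]$, with $\sigma(-t)=1-\sigma(t)$, $\sigma(\infty)=1$ and $\sigma'(0)>0$.

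The Bradley–Terry link is $\sigma(t)=1/(1+e^{-t})$. A link is *logistic* if it equals this one after rescaling $t$.

The mean answer is $\tau(t)=2\sigma(t)-1$. By oddness and convexity,
$$\tau(t)=A\big(t-\kappa^2t^3/3\big)+O(t^5)$$
with $A>0$ and $\kappa\ge0$. Expressions involving $\kappa$ are read as limits when $\kappa=0$. If $\tau(t)=A\tanh(\kappa t)/\kappa$ near zero, then analyticity and $\tau(\infty)=1$ give $\kappa=A$, so the link is logistic. Hence every other link has a finite odd *order* $p\ge5$, defined by
$$\tau(t)/A=\tanh(\kappa t)/\kappa+\gamma t^p+O(t^{p+2}),\qquad\gamma\ne0.\tag{1}$$

A controller knows $T$, $\sigma$ and the constants above. It chooses each $u_k$ as a Borel function of earlier answers and a random seed, and finally returns $\hat u$. Like the controller of [1], it does not use state measurements. We study
$$R_T=\inf_{\text{controllers}}\ \sup_{f,\Phi,x_1}\ \mathbb E\|\hat u-u^*\|^2,$$
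with the supremum over all instances satisfying Assumptions 1 and 2.

## III. Gradient Estimation from Products of Comparisons

We retain the form of the update in [1], with two changes. Each input is held for $N$ steps, as in sampled-data extremum seeking [17]. The single answer is replaced by a polynomial $G$ in all answers given during a transient.

> **Algorithm 1.** Input: an amplitude $\delta\le1/2$ and a function $G:\{-1,1\}^N\to\mathbb R$, where $N=\lceil\lambda^{-1}\ln T\rceil$.
>
> Set $\eta=(\ln T)^3/T$ and $\bar u=0$. Repeat the following episode $\lfloor T/(2N)\rfloor$ times.
> 1. Draw $v$ uniformly from the unit sphere and apply $\bar u-\delta v$ for $N$ steps.
> 2. Apply $\bar u+\delta v$ for $N$ steps, and call the answers $b_1,\dots,b_N$.
> 3. Replace $\bar u$ by the projection of $\bar u+\frac{\eta}{2\delta}G(b_1,\dots,b_N)v$ onto $\frac12\mathbb B$.
>
> Apply $\bar u$ in any remaining steps and return $\hat u=\bar u$.

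Let $\Delta_k$ be the utility drop judged by $b_k$ in Line 2, and let $D=\sum_k\Delta_k$. Given the past and $v$, these answers are independent with means $\tau(\Delta_k)$. Subtracting $\prod_k(1-\tanh t_k)$ from $\prod_k(1+\tanh t_k)$ gives
$$\sum_{|S|\text{ odd}}\ \prod_{k\in S}\tanh t_k=\frac{\sinh\sum_kt_k}{\prod_k\cosh t_k}.\tag{2}$$
This is a form of the product rule [11]. For a Bradley–Terry user, $\tau(t)=\tanh(t/2)$. The sum of all odd products $b_S$ therefore has a mean with the sign of $D$, whatever path the transient takes.

That sum has variance exponential in $N$. However, the transient decays geometrically, so a product matters only if the sum of its indices is small. We will keep the sets of small weight
$$w_i(S)=\sum_{k\in S}(i+k),$$
where the integer $i\ge0$ accounts for an amplitude of about $\rho^i$.

## IV. Performance Analysis

Assumptions 1–3 hold throughout. We start with stability and the shape of one episode.

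**Lemma 1.** *Let $\delta\ge1/T$. Under Algorithm 1, $\|x_k-h(u_k)\|\le C$ at all times, and in each episode*
$$|\Delta_k|\le C\delta\rho^k,\qquad D=-2\delta v^\top H(\bar u-u^*)+O(1/T).$$

*Proof.* See Appendix A.

The accuracy of the controller then depends on two moments of $G$.

**Lemma 2.** *Let $1/T\le\delta=o(1)$ and $\gamma_2\ge1$. Suppose that in every episode, conditionally on the past and $v$,*
$$\mathbb EG=(1+O(\delta^2))D+O(\gamma_1),\qquad \mathbb EG^2=O(\gamma_2).$$
*Then $\mathbb E\|\hat u-u^*\|^2\le C\delta^{-2}\big(\gamma_1^2+\gamma_2(\ln T)^3/T\big)$.*

*Proof.* See Appendix B.

**Remark 1.** For a static plant, $f(x,u)=h(u)$, we have $\Delta_1=D$. Taking $G=b_1/A$ and $\delta=1/\ln T$ gives error $O((\ln T)^5/T)$ for every link.

For the lower bounds, we identify transients that the assumptions permit. Put
$$g=L_xL_h\rho/\sqrt2,\qquad \bar r_k=\max_{1\le j\le k}\rho^{k-j}\|u_j-u_{j-1}\|.$$
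A sequence of Borel functions $r_k(u_1,\dots,u_k)$ is *admissible* if $|r_k|\le g\bar r_k$ for all inputs. Let $\tilde\Phi_\theta(u)=\frac m2\|u\|^2-\theta u^{(1)}$.

**Lemma 3.** *Let $0<\varepsilon\le m/2$. For each $\theta=\pm\varepsilon$, fix a random admissible sequence, drawn before the run. Let $P_\theta$ be the law of the answers when $y_0=0$ and $y_k=\tilde\Phi_\theta(u_k)+r_k$. If $\mathrm{KL}(P_\varepsilon\|P_{-\varepsilon})\le1/2$ for every deterministic controller, then $R_T\ge\varepsilon^2/(4m^2)$.*

*Proof.* See Appendix C.

The randomness in Lemma 3 serves only as a prior. Each plant in its proof is deterministic, continuous and time-invariant.

To state the main result, define
$$\varphi(t)=\min\{2\lambda,\ln(1+e^{-t})\},\qquad J=\int_0^\infty\varphi(t)\,dt .$$

**Theorem 1.** *For the Bradley–Terry link and all values of the constants in Assumptions 1 and 2,*
$$R_T=\frac1T\exp\Big((c_\rho+o(1))\sqrt{\ln T}\Big),\qquad c_\rho=\sqrt{2J/\lambda}.$$
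*Algorithm 1 attains this rate. If $\rho^2\le1/2$, and in particular if $\mu<1$, then $J=\pi^2/12$ and*
$$c_\rho=\frac{\pi}{\sqrt{6\ln(1/\rho)}}.$$

*Proof.* See Appendix D.

**Remark 2.** At accuracy $T^{-1/2}$, the relevant products have index sum at most $M\approx\ln T/(2\lambda)$. They correspond to partitions into distinct parts, and there are $\exp((\pi+o(1))\sqrt{M/3})$ of them [18]. The controller pays this number in variance. The lower bound shows that a plant can spread the information in each input change over about as many products, without knowing future inputs. When $\rho^2>1/2$, it pays to shrink the amplitude so that fewer products matter, which explains the minimum in $\varphi$.

Theorem 1 rules out the rate $(\ln T)^C/T$ for every $C$, however fast the plants are. Rescaling the utility extends it to all logistic links. The remaining links lose a power of $T$.

**Theorem 2.** *For a non-logistic link of order $p$, Algorithm 1 achieves*
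$$R_T\le C\,T^{-1+1/p}(\ln T)^p.$$
*If $L_xL_h\ge5m\rho^{-3}$, then also $R_T\ge c\,T^{-1+1/p}$.*

*Proof.* See Appendix E.

## V. Examples

### A. Bradley–Terry user

With $i=0$, keeping the odd sets of weight at most 6 gives
$$G=2(b_1+\dots+b_6+b_1b_2b_3).$$
Thus the first correction to counting votes is the product of the first three answers. The constant in Theorem 1 is about $0.85$ for $\rho=0.1$ and $2.15$ for $\rho=0.7$.

### B. Thurstone–Mosteller user

If $\sigma$ is the standard normal distribution function, then $\kappa^2=1/2$ and
$$\frac{\tau(t)}A=t-\frac{t^3}6+\frac{t^5}{40}+O(t^7),\qquad \frac{\tanh\kappa t}{\kappa}=t-\frac{t^3}6+\frac{t^5}{30}+O(t^7).$$
Hence $p=5$. Under the gain condition of Theorem 2, reaching root mean squared error $\varepsilon$ takes $\varepsilon^{-5/2+o(1)}$ steps. A Bradley–Terry user on the same plant class needs $\varepsilon^{-2+o(1)}$ steps.

## VI. Conclusion

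For quadratic steady-state utilities, the error floor in the bound of [1] can be removed, but the static rate cannot be recovered under its Lyapunov conditions alone. The remaining loss is subpolynomial for Bradley–Terry users. For all non-logistic links considered it is polynomial when the transient gain is large enough. We have not determined whether that gain condition is necessary, or what the rates become when the state is measured or its dimension is fixed.

## Appendix

### A. Proof of Lemma 1

Under a constant input $u$, the function $V$ contracts by $\rho^2$ per step. Holding $u$ for $k$ steps therefore multiplies $\|x-h(u)\|$ by at most $\sqrt{\alpha_2/\alpha_1}\,\rho^k$. A change of input adds at most $2L_h$ to this deviation. Since $\rho^N\le1/T$, induction shows that the deviation is always $O(1)$, and is $O(1/T)$ at the end of each hold.

The second hold of an episode thus starts with deviation at most $2L_h\delta+O(1/T)=O(\delta)$. Number its steps $1,\dots,N$. Then
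$$y_0=\tilde\Phi(\bar u-\delta v)+O(1/T),\qquad y_k=\tilde\Phi(\bar u+\delta v)+O(\delta\rho^k)\quad(k\ge1).$$
Both claims follow from $\tilde\Phi(\bar u-\delta v)-\tilde\Phi(\bar u+\delta v)=-2\delta v^\top H(\bar u-u^*)$. ∎

### B. Proof of Lemma 2

Write $\tilde u=\bar u-u^*$ and condition on the past. By Lemma 1 and $\mathbb E[vv^\top]=I/n_u$,
$$\mathbb E\Big[\frac{Gv}{2\delta}\Big]=-\frac{H\tilde u}{n_u}+O(\delta^2\|\tilde u\|)+O\Big(\frac{\gamma_1+1/T}{\delta}\Big).$$
Projection does not increase the distance to $u^*$. Expanding the square and using Young's inequality, the next error $\tilde u^+$ satisfies
$$\mathbb E\|\tilde u^+\|^2\le\Big(1-\frac{\eta m}{n_u}\Big)\|\tilde u\|^2+\frac{C\eta}{\delta^2}\big((\gamma_1+1/T)^2+\eta\gamma_2\big).$$
Iterate over the episodes. The initial error contributes at most $\exp(-c(\ln T)^2)$, and summing the geometric series gives the claim. ∎

### C. Proof of Lemma 3

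*The plant.* The state consists of $x^{\rm in},x^1,\dots,x^T\in\mathbb R^{n_u}$, a clock $x^{\rm clk}\in\mathbb R$ and an output $x^{\rm out}\in\mathbb R^2$. With $q=L_hu-x^{\rm in}$, the simultaneous update is
$$x^{\rm in}\leftarrow L_hu,\qquad x^{\rm clk}\leftarrow\rho x^{\rm clk},\qquad x^1\leftarrow\rho q/\sqrt2,\qquad x^{l+1}\leftarrow\rho x^l\quad(l<T),$$
$$x^{\rm out}\leftarrow\rho\sqrt{\|x^{\rm out}\|^2+\|q\|^2/2}\;\big(\psi,\sqrt{1-\psi^2}\big).$$
Here $\psi\in[-1,1]$ is a continuous function of $(x^{\rm clk},x^1,\dots,x^T,u)$.

The steady state $h(u)$ has $x^{\rm in}=L_hu$ and all other components zero. Adding squares gives $\|f(x,u)-h(u)\|\le\rho\|x-h(u)\|$. Start with $x^{\rm clk}=1$ and all other components zero. Then Assumptions 1 and 2 hold with
$$V=\alpha_2\|x-h(u)\|^2,\qquad\Phi(x,u)=\tilde\Phi_\theta(u)+L_x(x^{\rm out})^{(1)}.$$

*Realizing a sequence.* The argument of $\psi$ at time $k$ is a continuous injective function of $(k,u_1,\dots,u_k)$, defined on a compact set and independent of $\psi$. By the Tietze extension theorem, one continuous $\psi$ can produce any prescribed continuous functions $\psi_k:\mathbb B^k\to[-1,1]$, $k\le T$.

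The norm $\|x^{\rm out}_{k+1}\|$ depends only on the inputs, and $L_x\|x^{\rm out}_{k+1}\|\ge g\bar r_k$. An admissible sequence therefore corresponds to the Borel functions
$$\psi_k=r_k/(L_x\|x^{\rm out}_{k+1}\|)\in[-1,1],\qquad 0/0:=0.$$

Fix a controller and $\vartheta>0$. Projecting its output onto $\frac12\mathbb B$, we may assume that its squared error is at most 1. By Lusin's theorem, each $\psi_k$ agrees with a continuous $[-1,1]$-valued function outside a set of closed-loop probability at most $\vartheta/T$. The original and modified loops can then be coupled to agree with probability at least $1-\vartheta$. Letting $\vartheta\to0$, the controller's worst-case error over the class is at least its error on any admissible sequence. It is therefore at least its average error under the prior, with a uniform sign for $\theta$.

*Testing.* We finish with the standard two-hypothesis argument [19, Ch. 2]. Condition on the controller's seed. Pinsker's inequality gives total variation at most $1/2$, so the sign of $\hat u^{(1)}$ misses that of $\theta$ with average probability at least $1/4$. Since $u^{*(1)}=\theta/m$, each miss costs at least $\varepsilon^2/m^2$. ∎

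### D. Proof of Theorem 1

If $\rho^2\le1/2$, then $2\lambda\ge\ln2$ and $J=\int_0^\infty\ln(1+e^{-t})dt=\pi^2/12$. It remains to prove the rate for general $\rho$.

#### Upper bound

Let
$$M_+=\frac{\ln T+(\ln T)^{3/4}}{2\lambda},\qquad\beta=\sqrt{J/M_+}.$$
Let $i$ be the number of integers $k\ge1$ with $\ln(1+e^{-\beta k})>2\lambda$, so that $i=O(\sqrt{\ln T})$. Choose
$$\delta=\frac{\rho^i}{\ln T},\qquad G=2\sum_{|S|\text{ odd},\ w_i(S)\le M_+}b_S,$$
where $S\subseteq\{1,\dots,N\}$. The number of terms is at most $Z=\sum_Se^{\beta(M_+-w_i(S))}$, the sum being over all such subsets. Since $Z\le e^{\beta M_+}\prod_{k>i}(1+e^{-\beta k})$ and $\varphi$ is nonincreasing,
$$\ln(\rho^{-2i}Z)\le\beta M_++\sum_{k\ge1}\varphi(\beta k)\le\beta M_++J/\beta=2\sqrt{JM_+}.\tag{3}$$

By Lemma 1, the answers have density
$$\prod_k(1+b_k\tau(\Delta_k))\le e^{C\delta}\le2\tag{4}$$
with respect to the uniform law. The $b_S$ are orthonormal under that law, so $\mathbb EG^2\le8Z$.

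Lemma 1 also gives $|\tau(\Delta_k)|\le\rho^{i+k}$. Since $\beta\le\lambda$, the absolute means of the omitted products sum to at most
$$\sum_{w_i(S)>M_+}\rho^{w_i(S)}\le\rho^{M_+}Z.$$
By (2), Lemma 2 applies with $\gamma_1=\rho^{M_+}Z$ and $\gamma_2=Z$. We have $\gamma_1^2\le Z/T$, because $\rho^{2M_+}=T^{-1}\exp(-(\ln T)^{3/4})$ and $\ln Z=O(\sqrt{\ln T})$. The error is therefore at most $C\rho^{-2i}Z(\ln T)^5/T$, and (3) gives the upper bound.

#### Two lemmas for the lower bound

Set
$$n=\lceil(\ln T)^{2/3}\rceil,\qquad M=\frac{\ln T-(\ln T)^{3/4}}{2\lambda}.$$
For $0\le i\le n$, let $\mathcal S_i$ consist of the sets $S\subseteq\{1,\dots,n-1\}$ of even size with $w_i(S)\le M$. Define
$$K=\min\Big\{\rho^{-2n},\ \min_{0\le i\le n}\rho^{-2i}|\mathcal S_i|\Big\}\le2^n.$$

**Lemma 4.** $\ln K\ge(2-o(1))\sqrt{JM}$.

*Proof.* The term $\rho^{-2n}$ is large enough because $n/\sqrt M\to\infty$.

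Fix $0<\vartheta<1/2$ and $i\le n$. Draw $S\subseteq\{1,\dots,n-1\}$ with probability $e^{-\beta w_i(S)}/Y$, where $Y=\prod_{k=1}^{n-1}(1+e^{-\beta(i+k)})$. The mean weight exceeds $M$ at $\beta=0$ and tends to zero as $\beta\to\infty$. Choose $\beta>0$ so that it equals $(1-\vartheta)M$.

The elements are included independently, so the weight has variance at most $2nM=o(M^2)$. It thus lies in $[(1-2\vartheta)M,M]$ with probability at least $1/2$. Hence at least $\frac12Ye^{\beta(1-2\vartheta)M}$ sets have weight at most $M$.

Deleting the least element of each odd set maps these sets into $\mathcal S_i$, with at most $n$ preimages each. Therefore
$$\ln(\rho^{-2i}|\mathcal S_i|)\ge\beta(1-2\vartheta)M+\sum_{k=1}^{n-1}\varphi(\beta k)-\ln(2n).$$
Fix $t_0>0$. If $\beta n\le t_0$, the sum is at least $(n-1)\varphi(t_0)$, which dominates $\sqrt M$. Otherwise it is at least $\beta^{-1}\int_0^{t_0}\varphi-\varphi(0)$, and the right side is at least
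$$2\Big((1-2\vartheta)M\int_0^{t_0}\varphi\Big)^{1/2}-O(\ln n).$$
These bounds are uniform in $i$. Let $T\to\infty$, and then $\vartheta\to0$ and $t_0\to\infty$. ∎

Next we define short sequences of extra utility drops. Fix $i\le n$ and put
$$a_k=\tfrac18(1-\rho)\min\{g,1\}\rho^{i+k},\qquad\Omega=\{-1,0,1\}^{n-1}\times\{0,1,2,3\}.$$
For $\omega\in\Omega$, the path $\xi^{\omega,0}=(\xi_0,\dots,\xi_{n+1})$ has
$$\xi_k=\omega_ka_k\ \ (1\le k\le n),\qquad\xi_0=-\sum_{k=1}^n\xi_k,\qquad\xi_{n+1}=0.$$
The path $\xi^{\omega,1}$ is obtained by adding $a_n$ to $\xi_n$ and subtracting it from $\xi_{n+1}$. The two paths agree before time $n$. Both sum to zero and satisfy
$$\sum_k|\xi_k|\le1,\qquad\Big|\sum_{l\le k}\xi_l\Big|\le g\rho^{i+k}.\tag{5}$$

For nominal drops $d_0,\dots,d_{n+1}\in[-m,m]$ and signs $b_0,\dots,b_{n+1}$, define
$$\Lambda(\xi)=\prod_k\frac{\sigma(b_k(d_k+\xi_k))}{\sigma(b_kd_k)},\qquad z_k=b_k\sigma(-b_kd_k),\qquad\zeta_k=b_ke^{-b_kd_k/2}.$$
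Here $z_k$ is the derivative of $\ln\sigma(b_kd_k)$ in $d_k$. With $\sigma_k^\pm=\sigma(\pm d_k)$, we have $\zeta_k=z_k/\sqrt{\sigma_k^+\sigma_k^-}$. When $\mathbb P(b_k=1)=\sigma_k^+$, this variable has mean zero and variance one. Finally, let
$$\Gamma_S=2\cosh\Big(\tfrac12\sum_{k\in S\cup\{n\}}d_k\Big),\qquad Q=\frac{\sum_{S\in\mathcal S_i}\zeta_S\zeta_n}{\sum_{S\in\mathcal S_i}\Gamma_S}.$$

The next lemma lets the plant replace $z_n$ by $Q$ through a choice made at time $n$.

**Lemma 5.** *There are weights $W_\omega$, depending only on $i$ and continuously on $d_0,\dots,d_n$, such that $|W_\omega|\le C^n\rho^{-M}$ and, for all $b$ and $d$,*
$$\sum_{\omega\in\Omega}W_\omega\big[\Lambda(\xi^{\omega,1})-\Lambda(\xi^{\omega,0})\big]=Q-z_n.$$

*Proof.* It suffices to obtain the right side $\zeta_S\zeta_n-\Gamma_Sz_n$ for each $S\in\mathcal S_i$. We then add the weights and divide by $\sum_S\Gamma_S\ge2|\mathcal S_i|$.

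Fix $S$, let $I=\{0\}\cup S$, and let $U=\{k\in I:b_k=1\}$. The target equals $F(U)z_n$, where
$$F(U)=\zeta_S/\sqrt{\sigma_n^+\sigma_n^-}-\Gamma_S,\qquad |F(U)|\le C^n.$$
Because $|S|$ is even, the definition of $\Gamma_S$ gives
$$\sigma_n^-F(I)+\sigma_n^+F(\emptyset)=0.\tag{6}$$

Use only those $\omega$ that vanish outside $S\cup\{n\}$. Put $X_k=\exp(\xi^{\omega,0}_k)$ and $\chi=e^{a_n}$, so that $X_IX_n=1$. We will construct a signed measure $\nu$ on these $\omega$ with
$$\sum_\omega\nu_\omega X_UX_n^l=\Big(-\frac{\sigma_n^-}{\sigma_n^+}\Big)^{l-1}\frac{F(U)}{\chi-1},\qquad U\subseteq I,\quad l=0,1,2.\tag{7}$$

*Consistency.* Eliminate $X_0$ using $X_IX_n=1$. Each monomial in (7) becomes $X_n^{l'}\prod_{k\in S}X_k^{\alpha_k}$, with
$$l'\in\{-1,0,1,2\},\qquad\alpha\in\{0,1\}^S\cup\{-1,0\}^S.$$
The only coincidences are between $(\emptyset,l)$ and $(I,l+1)$ for $l=0,1$. By (6), their prescribed values agree. It is therefore enough to find, for each such monomial, a measure that integrates it to 1 and all the others to 0.

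*Interpolation.* In the variable $X_k$, take $j+1$ consecutive grid points and $j+1$ consecutive exponents, with $j\le3$. Lagrange interpolation gives weights of size $O(a_k^{-j})$ that select one exponent and annihilate the others.

For $\alpha\ne0$, choose $k$ with $\alpha_k\ne0$. In $X_k$, use three points to select $\alpha_k$ from $\{-1,0,1\}$. Every surviving exponent vector has all entries in $\{0,\alpha_k\}$, so two points suffice in each other variable of $S$. Take the product of these measures. For $\alpha=0$, take the point mass at $(1,\dots,1)$ minus the measures of all nonzero $\alpha$. In $X_n$, use four points to select $l'$.

Combining these measures gives (7). Since $a_k\ge a_n$, $\chi-1\ge a_n$ and $i\le n$, we obtain, after enlarging $C$,
$$\sum_\omega|\nu_\omega|\le C^na_n^{-5}\prod_{k\in S}a_k^{-1}\le C^n\rho^{-M}.$$

*The weights.* Set
$$W_\omega=\nu_\omega(\sigma_n^-+\sigma_n^+X_n)(\sigma_n^-+\sigma_n^+\chi X_n)\prod_{k\in I}(\sigma_k^-+\sigma_k^+X_k).$$
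The factor multiplying $\nu_\omega$ is bounded, by (5). The $k$th factor of $\Lambda(\xi^{\omega,0})$ is $X_k^{(1+b_k)/2}/(\sigma_k^-+\sigma_k^+X_k)$. With $l=(1+b_n)/2$, the sum $\sum_\omega W_\omega\Lambda(\xi^{\omega,1})$ is thus a multiple of
$$\sum_\omega\nu_\omega X_UX_n^l(\sigma_n^-+\sigma_n^+X_n),$$
which vanishes by (7). Likewise,
$$\sum_\omega W_\omega\Lambda(\xi^{\omega,0})=\sum_\omega\nu_\omega X_UX_n^l(\sigma_n^-+\sigma_n^+\chi X_n)=-\sigma_n^-\Big(-\frac{\sigma_n^-}{\sigma_n^+}\Big)^{l-1}F(U)=-z_nF(U).$$
Subtracting gives the target. ∎

#### Lower bound

Let
$$\varepsilon^2=\frac{K}{n^3T},\qquad B=2^n,\qquad\pi_0=\frac1{B^2|\Omega|}.$$
For any fixed $C$,
$$\varepsilon C^n\rho^{-M}\le\exp\big(O(n)-\tfrac12(\ln T)^{3/4}\big)\to0.\tag{8}$$
Write $s_k=u_k^{(1)}-u_{k-1}^{(1)}$ and $d_k=\frac m2(\|u_{k-1}\|^2-\|u_k\|^2)$. Let $i_k$ be the least integer $i\ge0$ with $\rho^i\le|s_k|/2$, and set $i_k=\infty$ if $s_k=0$.

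*Step 1: the prior.* Divide time into blocks of length $B$. Complete the last block with zero inputs, which can only increase the divergence. Within a block, number the times $1,\dots,B$.

Independently for each block, select at most one pair $(j,\omega)$ with $1\le j\le B-n-1$ and $\omega\in\Omega$. Each pair has probability $\pi_0$, so some pair is selected with probability at most $1/B$. Also draw an independent uniform variable $\Upsilon\in[0,1]$.

If $(j,\omega)$ is selected and $i_j\le n$, use the paths and weights for $i=i_j$ and the drops $d_j,\dots,d_{j+n}$. Set
$$(\xi_j,\dots,\xi_{j+n+1})=\begin{cases}\xi^{\omega,1}&\text{if }\Upsilon<2\theta s_jW_\omega/\pi_0,\\ \xi^{\omega,0}&\text{otherwise.}\end{cases}$$
All other $\xi_k$ are zero. By (8), the threshold lies in $[-1,1]$. The rule is causal, since the two paths first differ at time $j+n$, when $W_\omega$ is known.

In global time, define
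$$r_k=\theta\big(u_k^{(1)}-u_{k-n}^{(1)}\big)-\sum_{l\le k}\xi_l.$$
The first term has absolute value at most $\varepsilon n\rho^{-n}\bar r_k\le g\bar r_k/2$. The second is also bounded by $g\bar r_k/2$, by (5) and the choice of $i_j$. The sequence is therefore admissible, and
$$y_{k-1}-y_k=d_k+\theta s_{k-n}+\xi_k.$$

*Step 2: the likelihood of a block.* Fix a deterministic controller and the answers before a block. The random variables of this block are independent of those answers. For each answer string $b\in\{-1,1\}^B$, all inputs in the block are determined, and $d_k,s_k$ depend only on answers before time $k$. Thus $P_0(b)=\prod_k\sigma(b_kd_k)$ is a probability law.

The conditional likelihood of the block relative to $P_0$ is
$$L_\theta(b)=\mathbb E_\theta\Lambda_\theta(\xi),\qquad\Lambda_\theta(\xi)=\prod_{k=1}^B\frac{\sigma(b_k(d_k+\theta s_{k-n}+\xi_k))}{\sigma(b_kd_k)},$$
where $\mathbb E_\theta$ averages over the selected pair and $\Upsilon$, with $b$ fixed.

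The first two derivatives of $\ln\sigma$ are bounded by 1. By (5), we have $L_\theta\ge e^{-2}$ and, uniformly in $b$,
$$\Lambda_\theta(\xi)-\Lambda_0(\xi)=O(\varepsilon B),\qquad\Lambda_\theta(0)-1=\theta\sum_ks_{k-n}z_k+O(\varepsilon^2B^2).$$
A pair is selected with probability at most $1/B$, and $\varepsilon B^2\le1$. Hence
$$L_\theta=\mathbb E_\theta\Lambda_0(\xi)+\theta\sum_{k=1}^Bs_{k-n}z_k+O(\varepsilon).$$

The probability of using $\xi^{\omega,1}$ at start time $j$ is $\max\{2\theta s_jW_\omega,0\}$. Its values at $\theta=\varepsilon$ and $\theta=-\varepsilon$ differ by $2\varepsilon s_jW_\omega$. Lemma 5 holds for every $b$ and $d$, so it applies along the controller's inputs and gives
$$\mathbb E_\varepsilon\Lambda_0(\xi)-\mathbb E_{-\varepsilon}\Lambda_0(\xi)=2\varepsilon\sum_{j=1}^{B-n-1}s_j(Q_j-z_{j+n}).$$
Here $Q_j$ is the variable $Q$ for the window starting at $j$ if $i_j\le n$, and $Q_j=z_{j+n}$ otherwise. All but $n+1$ of the terms $s_{k-n}z_k$ now cancel:
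$$L_\varepsilon-L_{-\varepsilon}=2\varepsilon\sum_{j=1}^{B-n-1}s_jQ_j+O(\varepsilon n).\tag{9}$$

*Step 3: the divergence.* Under $P_0$, each $\zeta_k$ has conditional mean zero and conditional variance one. Each $s_jQ_j$ is $\zeta_{j+n}$ times a function of earlier answers, so the summands in (9) are orthogonal.

Condition on the answers before time $j$, which determine $s_j$ and $i_j$. Distinct products of later $\zeta_k$ are orthonormal, as one sees by taking conditional expectations from the last index backwards. If $i_j\le n$, the denominator of $Q_j$ is always at least $2|\mathcal S_{i_j}|$. The conditional second moment of $s_jQ_j$ is then at most
$$\frac{s_j^2}{4|\mathcal S_{i_j}|}\le\frac{\rho^{2i_j-2}}{|\mathcal S_{i_j}|}\le\frac CK.$$
If $i_j>n$, it is at most $4\rho^{2n}\le4/K$.

Since KL divergence is at most $\chi^2$ divergence, the block contributes at most
$$\sum_bP_0(b)\frac{(L_\varepsilon-L_{-\varepsilon})^2}{L_{-\varepsilon}}\le C\varepsilon^2\Big(\frac BK+n^2\Big)\le\frac{C\varepsilon^2n^2B}K,$$
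where we used $K\le B$. The chain rule over the $\lceil T/B\rceil$ blocks gives
$$\mathrm{KL}(P_\varepsilon\|P_{-\varepsilon})\le C\varepsilon^2n^2T/K=C/n\le1/2.$$
By Lemmas 3 and 4,
$$R_T\ge\frac K{4m^2n^3T}\ge\frac1T\exp\Big(\big(\sqrt{2J/\lambda}-o(1)\big)\sqrt{\ln T}\Big).\qquad∎$$

### E. Proof of Theorem 2

#### Upper bound

Take
$$G=\sum_{|S|\text{ odd},\ |S|<p}\kappa^{|S|-1}A^{-|S|}b_S.$$
The density bound (4) gives $\mathbb EG^2=O(N^{p-2})$.

By Lemma 1, $\sum_k|\Delta_k|=O(\delta)$. In view of (1), replacing each $\tau(\Delta_k)/A$ in $\mathbb EG$ by $\tanh(\kappa\Delta_k)/\kappa$ changes it by $O(\delta^p)$. Adding the odd sets with $|S|\ge p$ changes it by a further $O(\delta^p)$. Identity (2) now gives
$$\mathbb EG=(1+O(\delta^2))D+O(\delta^p).$$
Lemma 2 bounds the error by $C\big(\delta^{2p-2}+\delta^{-2}(\ln T)^{p+1}/T\big)$. The choice $\delta^{2p}=(\ln T)^{p+1}/T$ proves the claim.

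#### Lower bound

Three steps suffice to hide a small utility drop completely.

**Lemma 6.** *There are $a_*,c_*>0$ with the following property. If $0<a\le a_*$ and $|D|\le c_*a^p$, some finitely supported random vector $\xi\in[-5a,5a]^3$ satisfies $\xi_1+\xi_2+\xi_3=D$ and*
$$\mathbb E\tau(\xi_1)=\mathbb E\tau(\xi_2)=\mathbb E\tau(\xi_3)=\mathbb E[\tau(\xi_1)\tau(\xi_2)\tau(\xi_3)]=0.$$

*Proof.* Put $F_1=A^{-3}\prod_l\tau(\xi_l)$ and $F_2=A^{-1}\sum_l\tau(\xi_l)+\kappa^2F_1$. Evaluate them at $\xi=(t,t,D-2t)$ with $|t|\le2a$. By (1) and (2),
$$F_1=-2t^3+O(a^5+|D|),\qquad F_2=\gamma(2-2^p)t^p+O(a^{p+2}+|D|).$$
For $t=\pm a,\pm2a$, the four points
$$\Big(-\frac{F_1}{2a^3},\ \frac{F_2}{\gamma(2-2^p)a^p}\Big)$$
lie within $O(a_*^2+c_*)$ of $\pm(1,1)$ and $\pm(8,2^p)$. Since $p\ge5$, the latter are the vertices of a nondegenerate parallelogram centered at zero. For small $a_*$ and $c_*$, zero is therefore a convex combination of the four points.

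Draw $t$ with those weights, choosing the weight vector of least norm so that the choice is Borel. Then $\mathbb EF_1=\mathbb EF_2=0$. A uniformly random permutation of the coordinates completes the construction. ∎

Let $\varepsilon=cT^{-(p-1)/(2p)}$, and now write $s_j=u_{4j}^{(1)}-u_{4j-4}^{(1)}$. For $j\ge0$, define
$$y_{4j}=\tfrac m2\|u_{4j}\|^2-\theta u^{(1)}_{4j-4},\qquad y_{4j+l}=y_{4j+l-1}-\xi_l\quad(l=1,2,3).$$
Here $\xi$ is generated from fresh randomness for each $j$, as follows. Put $a=a_*|s_j|/2$.

- If $0<\varepsilon|s_j|\le c_*a^p$, take the vector of Lemma 6 for $D=\varepsilon s_j$ and multiply it by the sign of $\theta$.
- Otherwise take $\xi=(\theta s_j,0,0)$.

For $4j\le k\le4j+3$, the sequence $r_k=y_k-\tilde\Phi_\theta(u_k)$ is causal and satisfies
$$|r_k|\le m\|u_k-u_{4j}\|+\varepsilon\|u_k-u_{4j-4}\|+\sum_l|\xi_l|\le\big(3m\rho^{-2}+O(\varepsilon+a_*)\big)\bar r_k.$$
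The gain condition gives $g\ge3.5\,m\rho^{-2}$. After decreasing $a_*$ if necessary, the sequence is admissible.

In both cases $\sum_l\xi_l=\theta s_j$. The fourth drop in each block is thus $\frac m2(\|u_{4j}\|^2-\|u_{4j+4}\|^2)$, which contributes no divergence.

In the first case, every odd product of the first three answers has mean zero. Their joint law is therefore invariant under reversing all three signs. Changing the sign of $\theta$ performs exactly this reversal, so these answers also contribute no divergence.

In the second case, $|s_j|^{p-1}\le C\varepsilon$, and the block contributes at most $C\varepsilon^2s_j^2\le C\varepsilon^{2p/(p-1)}$.

By the chain rule, the total divergence is at most $CT\varepsilon^{2p/(p-1)}$, which is below $1/2$ for small $c$. Lemma 3 gives $R_T\ge\varepsilon^2/(4m^2)$, which is of order $T^{-1+1/p}$. ∎
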